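# How many invalid controls can the *t*-test with a single treated cluster tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests with one treated cluster and $m$ control clusters usually require every control to estimate the same counterfactual. We ask how many controls can be biased before the two-sided $t$-test of Lau and Li (2025) over-rejects, with its closed-form critical value unchanged. The cluster estimators are independent and normal, and the treated standard deviation is at most $\rho>0$ times that of every control. If the controls have equal variances, $m\ge3$ and $\alpha\le0.083$, the test keeps level $\alpha$ under arbitrary biases in any $r$ controls if and only if $r\le(m\rho^2+1)/(\rho^2+1)$. For $\rho=1$ this is half of all clusters. No test tolerates more without losing power somewhere when all controls are valid. With arbitrary unequal variances and $\alpha\le0.05$, the same threshold is exact once $m$ exceeds a $\rho$-dependent multiple of $\log(1/\alpha)$, and some restriction linking $m$ and $\alpha$ is necessary. The proofs rest on two bounds for the tail of the doubly noncentral $t$-distribution.

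**Keywords:** Single treated cluster, $t$-test, invalid controls, parallel trends, doubly noncentral $t$-distribution.

## 1 Introduction

When one state adopts a policy, the other states often serve as its controls. Some of them will have adopted other policies, received spillovers, or followed different trends. The researcher rarely knows which ones, or by how much.

Hagemann (2020) and Lau and Li (2025) develop tests for this design with a fixed number $m$ of controls. Unlike Conley and Taber (2011), they allow unknown and unequal variances, subject to a bound $\rho$ on the standard deviation of the treated cluster relative to the controls. Both papers assume that all controls have a common mean. We ask how much of this assumption the $t$-test of Lau and Li needs.

The answer is that the bound $\rho$, which was introduced to handle variances, also protects against up to

$$
r^\star\equiv\frac{m\rho^2+1}{\rho^2+1}\tag{1}
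$$

biased controls. This is about half of the controls when $\rho=1$ and about 80% when $\rho=2$. The biases may have any size, and the test does not try to locate them.

We prove three results for the two-sided test in the normal model. First, when the valid controls share the smallest control variance, $r^\star$ is the exact threshold for every $m\ge3$ and $\alpha\le0.083$. Second, under the unequal variances of Lau and Li (their case $k=1$), the same threshold is exact under an explicit condition on $(m,\alpha,\rho)$. At $\alpha=0.05$ and $\rho=1$ we verify that condition for $m=50$ and for every $m\ge98$. Third, if the invalid controls may depend arbitrarily on the other estimators, we find the exact critical value, which can be much larger.

This paper relates to work on imperfect controls. Rambachan and Roth (2023) restrict the magnitude of violations of parallel trends, whereas we restrict only their number. Majority conditions appear in Kang et al. (2016) for instruments and in He et al. (2024) for synthetic controls, where they identify the effect and support a robust estimator. Here the threshold concerns the finite-sample size of an existing test, and it can lie on either side of one half.

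The distribution of Student's statistic under unequal means goes back to Robbins (1948). The closest inequality we know is in Kaplan and Liu (2024). They find numerically that a biased normal estimator, plus or minus the normal quantile times its root mean squared error, has at least nominal coverage at confidence levels above 91.7%. Theorem 4.1(ii) proves a version with an estimated and noncentral denominator, and their coverage bound is its limit. Our cutoff equals the one in Bakirov and Székely (2006) for centered observations with unequal variances. Their analysis and that of Lau and Li use an integral formula for *central* quadratic forms, so a different argument is needed here.

Section 2 gives examples, and Section 3 describes the procedure. Section 4 contains the theory. Section 5 treats simultaneous inference, and Section 6 concludes. Proofs are in the appendix.

## 2 Motivating examples

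Let $\widehat\theta_j$ be the before-after difference in cluster $j$. Only cluster $m+1$ is treated, and its difference would have mean $\mu_0$ without treatment.

**Example 2.1 (Concurrent policies and spillovers).** Control $j$ estimates $\mu_0+b_j$, where $b_j$ is the effect of its own policy change or a spillover from the treated state. The nonzero $b_j$ are unrestricted and may share a sign.

**Example 2.2 (Regional shocks).** An unknown group of controls is hit by a common shock, independent of the sampling errors. The shock may be skewed or heavy-tailed, and it makes those controls dependent.

## 3 Inference procedure

### 3.1 Assumptions

As in Section 4.1 of Lau and Li, we work with the limits $\psi_j$ of the rescaled cluster estimators. We test $H_0:\delta=0$ and write $\mathbb P_0$ for probabilities under $H_0$.

**Assumption 3.1.** For independent standard normal $\xi_1,\dots,\xi_{m+1}$,

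$$
\psi_j=\mu_0+\sigma\xi_j+\eta_j\quad(j\le m),\qquad \psi_{m+1}=\mu_0+\delta+\sigma_{m+1}\xi_{m+1},
$$

where $\sigma>0$, $0\le\sigma_{m+1}\le\rho\sigma$, and the random vector $\eta\in\mathbb R^m$ is independent of $\xi$.

We combine this with one of two assumptions on $\eta$.

**Assumption 3.2.** At most $r$ entries of $\eta$ are nonzero.

**Assumption 3.3.** There is a set $\mathcal B$ of at most $r$ controls such that, for each $j\notin\mathcal B$, changing the sign of $\eta_j$ leaves the distribution of $\eta$ unchanged.

Under Assumption 3.2 the valid controls have a common variance. Assumption 3.3 allows unequal variances. Indeed, suppose the $\psi_j\sim\mathcal N(\mu_0+b_j,\sigma_j^2)$ are independent, at most $r$ of the $b_j$ are nonzero, and $\sigma_{m+1}\le\rho\sigma$ with $\sigma=\min_{j\le m}\sigma_j>0$. Then Assumptions 3.1 and 3.3 hold with $\eta_j\sim\mathcal N(b_j,\sigma_j^2-\sigma^2)$. For $r=0$ this is the model of Lau and Li with $k=1$.

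### 3.2 Algorithm

Let $\overline\psi_m$ and $S_m^2$ be the sample mean and variance of the controls. Put $\nu\equiv m-1$, and let $t$ be the $1-\alpha/2$ quantile of Student's $t_\nu$. The statistic and closed-form critical value of Lau and Li are

$$
T_m\equiv\frac{\psi_{m+1}-\overline\psi_m}{S_m},\qquad c\equiv t\sqrt{\rho^2+1/m}.
$$

**Algorithm 3.1.** The inputs are $\alpha$, $\rho$, and a bound $r<m$ on the number of invalid controls.

1. If $r\le r^\star$, keep $\rho$. Otherwise replace $\rho^2$ by $(r-1)/(m-r)$, which makes $r^\star=r$.
2. Reject if $|T_m|>c$. The confidence interval is $\psi_{m+1}-\overline\psi_m\pm cS_m$.

Theorems 4.2 and 4.3 give conditions under which this is valid.

### 3.3 Discussion

A biased control shifts the numerator of $T_m$, but it also inflates the denominator. Define the *effective number of invalid controls*

$$
R(\eta)\equiv\Big(\sum_j\eta_j\Big)^2\Big/\sum_j\eta_j^2,\qquad R(0)\equiv0 .
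$$

By the Cauchy–Schwarz inequality, $R(\eta)$ is at most the number of nonzero entries. When $\sigma_{m+1}=\rho\sigma$, a fixed $\eta$ raises the ratio $\mathbb E_0[(\psi_{m+1}-\overline\psi_m)^2]/\mathbb E[S_m^2]$ exactly when $R(\eta)>r^\star$. This explains (1). The work lies in passing from second moments to exact tail probabilities, a step that fails at large $\alpha$.

## 4 Theory

### 4.1 Two bounds for the doubly noncentral *t*-distribution

Let $G(w)\equiv\mathbb P[t_\nu^2>w]$, so that $G(t^2)=\alpha$ and $G(w)=1$ for $w\le0$. Define

$$
w_1\equiv\frac{3\nu}{\nu+2},\qquad w_2\equiv\frac{3\nu}{\nu-2},\qquad 
\phi(x)\equiv\min\Big\{x,\ \frac{w_1}{w_1-1}(x-1)\Big\}.
$$

For $\nu\ge2$, the function $\phi$ is increasing and concave, with $\phi(1)=0$ and $\phi(x)=x$ for $x\ge w_1$.

**Theorem 4.1.** *Let $Y\sim\mathcal N(\mu,v)$ and $W\sim\kappa\chi^2_\nu(\lambda)$ be independent, with $v,\kappa>0$ and $\lambda\ge0$.*

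*(i) If $\nu\ge2$, then*

$$
\mathbb P[Y^2>W]\le G\big(\min\{\kappa\nu/v,\ \phi(\kappa\lambda/\mu^2)\}\big),
$$

*where the second entry is $\infty$ if $\mu=0$.*

*(ii) If $\nu\ge3$ and $w\equiv\mathbb E[W]/\mathbb E[Y^2]\ge w_2$, then $\mathbb P[Y^2>W]\le G(w)$. For each $0<w<w_2$ this inequality fails for some parameter values.*

Part (ii) says that, beyond $w_2$, the central distribution has the heaviest tail for a given ratio of second moments.

To apply the theorem, set $\delta=0$, normalize $\sigma=1$, and condition on $\eta$. Write $L=\sum_j\eta_j^2$ and $R=R(\eta)$. Then $Y=\psi_{m+1}-\overline\psi_m$ and $W=c^2S_m^2$ are as in Theorem 4.1, with

$$
\mu^2=\frac{LR}{m^2},\qquad v\le\rho^2+\frac1m,\qquad \lambda=\frac{L(m-R)}m,\qquad\kappa=\frac{c^2}\nu.\tag{2}
$$

Define the decreasing convex function

$$
\omega(u)\equiv\frac{mc^2}{\nu}\cdot\frac{m-u}{u},\qquad\text{which satisfies }\omega(r^\star)=t^2 .
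$$

Since $\kappa\lambda/\mu^2=\omega(R)$ and $\kappa\nu/v\ge t^2$, Theorem 4.1(i) gives

$$
\mathbb P_0[|T_m|>c\mid\eta]\le G\big(\min\{t^2,\phi(\omega(R))\}\big).\tag{3}
$$

### 4.2 The exact threshold with a common variance

By the *clean model* we mean Assumption 3.1 with $\eta=0$ and $\sigma_{m+1}=\rho\sigma$, where $(\mu_0,\delta,\sigma)$ is unknown.

**Theorem 4.2.** *Let $m\ge3$, and suppose Assumption 3.1 holds.*

*(i) If $t^2\ge w_1$ and $R(\eta)\le r^\star$ almost surely, then $\mathbb P_0[|T_m|>c]\le\alpha$. In particular, this holds under Assumption 3.2 whenever $r\le r^\star$ and $\alpha\le0.083$.*

*(ii) Let $r^\star<r\le m$ and $\sigma_{m+1}=\rho\sigma$. If $r$ entries of $\eta$ equal a sufficiently small $b\neq0$ and the rest are zero, then $\mathbb P_0[|T_m|>c]>\alpha$.*

*(iii) If $t^2<w_1$, the bound in (i) fails for some $\eta$ with $R(\eta)=r^\star$.*

*(iv) Let $\rho>0$ and $r^\star<r\le m$. Every test that has level $\alpha$ under Assumptions 3.1 and 3.2 has strictly lower power than the $t$-test at some alternative in the clean model.*

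The $t$-test is the optimal unbiased test in the clean model. Protection against $r^\star$ invalid controls therefore costs no power there, while protection against more has a cost for every test. When biases are actually present, they inflate $S_m$ and widen the interval.

### 4.3 Unequal variances

Under Assumption 3.3, $R(\eta)$ is random and can exceed $r^\star$. Conditional validity then fails, and over-rejection for some sign patterns must be offset by under-rejection for others. Define

$$
\theta\equiv\frac{r-1}{2r},\qquad D\equiv r^\star\Big(1-\frac{r^\star}m\Big),\qquad\gamma\equiv\theta D,\qquad s\equiv-t^2G'(t^2),
$$

and let $u_0$ solve $\omega(u_0)=w_2$. The number $s$ is $t$ times the Student density at $t$.

**Condition 4.1.** We have $m\ge4$, $2\le r\le r^\star$, $t^2>w_2$ and $\gamma\ge2t^2/w_2$. Moreover, for all $u\in[u_0,m]$,

$$
\frac{u-r^\star}{u_0-r^\star}\Big[G\big(\phi(\omega(u))\big)-\alpha\Big]\le\frac s\gamma\Big(e^{\theta(u-r)}-1\Big).\tag{4}
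$$

**Theorem 4.3.**

*(i) Under Assumptions 3.1 and 3.3 and Condition 4.1, $\mathbb P_0[|T_m|>c]\le\alpha$.*

*(ii) Condition 4.1 holds if $\alpha\le0.05$, $2\le r\le r^\star$, and*

$$
(1-1/r)\,D\ge8\log(1/\alpha).\tag{5}
$$

If Condition 4.1 holds at $r=\lfloor r^\star\rfloor$, the test is also valid for all smaller $r$, and Theorem 4.2(ii) shows that the threshold is exact. For fixed $\rho>0$ we have $D\sim m\rho^2/(1+\rho^2)^2$, so (5) holds once $m$ exceeds a multiple of $\log(1/\alpha)$. For $\rho=1$ and $\alpha=0.05$ it holds for all $m\ge98$. Checking (4) directly covers smaller $m$.

**Example 4.1.** Let $m=50$, $\rho=1$, $\alpha=0.05$ and $r=25$. Then $r^\star=25.5$, $t^2\approx4.038$, $w_2\approx3.128$, $\gamma\approx5.998$, $s\approx0.1101$ and $u_0\approx28.668$. Both sides of (4) are nondecreasing in $u$. It therefore suffices to compare the left side at each grid point with the right side at the previous one.

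| $u$ | $u_0$ | 30 | 31.5 | 33 | 35 | 38 | 50 |
|---|---|---|---|---|---|---|---|
| Left side, at most | | 0.077 | 0.173 | 0.33 | 0.68 | 1.72 | 7.35 |
| Right side, at least | 0.088 | 0.183 | 0.39 | 0.83 | 2.2 | 9.3 | |

Thus the critical value 2.030 in Table 1 of Lau and Li remains valid when any 25 of the 50 controls are arbitrarily biased, for all variances allowed by $k=1$ and $\rho=1$. It is not valid with 26.

Some restriction linking $m$ and $\alpha$ is unavoidable.

**Proposition 4.1.** *Consider the supremum of $\mathbb P_0[|T_m|>c]$ under Assumptions 3.1 and 3.3.*

*(i) It is at least $2^{-(m-r)}$, so validity requires $m-r\ge\log_2(1/\alpha)$.*

*(ii) For fixed $\rho$ and $2\le r<m$, it exceeds $\alpha$ for all sufficiently small $\alpha$, even if the $\psi_j$ are restricted to be independent and normal.*

By (i), the order $\log(1/\alpha)$ in (5) cannot be improved under Assumption 3.3.

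**Remark 4.1.** The rejection region is a union of two disjoint convex sets. Weak convergence to a nondegenerate normal law is uniform over convex sets (Ranga Rao, 1962). Our size bounds therefore hold asymptotically for cluster estimators with such a limit, uniformly over fixed or drifting biases.

**Remark 4.2.** These results concern two-sided tests. A single small bias of the appropriate sign makes the one-sided test over-reject.

### 4.4 Invalid controls that depend on the data

So far the invalid controls carry their own normal noise and are independent of the other sampling errors. We now drop both requirements. Following Lau and Li, let $p_m(x;k,\rho)$ be the largest null probability of $|T_m|>x$ when all controls are valid, independent and normal, and $\sigma_{m+1}$ is at most $\rho$ times the $k$th smallest control standard deviation.

**Proposition 4.2.** *Suppose the treated cluster and $m_0=m-r\ge2$ controls follow that model, and the other $r\ge1$ controls are arbitrary random variables. If $x>0$ and $x^2/(m-1)>r/(mm_0)$, then*

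$$
\sup\mathbb P_0[|T_m|>x]=p_{m_0}(x';k,\rho),\qquad x'=\sqrt{(m_0-1)\Big(\frac{x^2}{m-1}-\frac r{mm_0}\Big)} .
$$

In the setting of Example 4.1, Lau and Li's value $x'=2.105$ for 25 controls gives $x\approx3.17$, compared with 2.03.

## 5 Simultaneous inference

Lau and Li report the largest $\rho$ at which the null is rejected. The same number measures sensitivity to invalid controls. Put

$$
\widehat\rho^{\,2}\equiv\max\{T_m^2/t^2-1/m,\ 0\},\qquad \widehat r\equiv\frac{m\widehat\rho^{\,2}+1}{\widehat\rho^{\,2}+1}.
$$

**Corollary 5.1.** *Let $m\ge3$ and $t^2\ge w_1$, and suppose Assumptions 3.1 and 3.2 hold for some unknown $\rho$ and $r<m$. Then*

$$
\mathbb P_0[\sigma_{m+1}\ge\widehat\rho\,\sigma\ \text{ or }\ r\ge\widehat r\,]\ge1-\alpha .
$$

For the effect of New York's Sullivan Act on gun suicides, Lau and Li (Table 3) have $m=9$ and report $\widehat\rho\approx1.03$ at the 5% level. This gives $\widehat r\approx5.1$. Suppose the valid controls share the smallest control variance. To explain the finding without an effect, either New York must be noisier than those controls, or at least six of the nine controls must be invalid.

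## 6 Conclusion

Under the conditions of Theorems 4.2 and 4.3, the closed-form $t$-test tolerates exactly $\lfloor r^\star\rfloor$ invalid controls. We have not determined the exact threshold under unequal variances when Condition 4.1 fails, as it does for small $m$. Proposition 4.2 supplies a valid critical value in that case.

## Appendix A. Technical lemmas

Define

$$
p(a,\lambda,C)\equiv\mathbb P[\chi^2_1(a)>C\chi^2_\nu(\lambda)],
$$

where the two variables are independent. The probability in Theorem 4.1 is $p(\mu^2/v,\lambda,\kappa/v)$. We take $a,\lambda>0$ in the lemmas, and boundary cases follow by continuity.

Let $f_d$ and $g_d$ be the densities of $\chi^2_d(a)$ and $\chi^2_d(\lambda)$. Their representation as Poisson mixtures of central densities gives

$$
\partial_\lambda\mathbb P[\chi_d^2(\lambda)>y]=g_{d+2},\qquad yg_d=dg_{d+2}+\lambda g_{d+4},\qquad 2yg_d'=(d-2-y)g_d+\lambda g_{d+2}.\tag{6}
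$$

In particular, $2g_d'=g_{d-2}-g_d$ for $d>2$.

Let $A_d\equiv I_{d/2}/I_{d/2-1}$ be the ratio of modified Bessel functions, so that

$$
h_d(y)\equiv g_{d+2}(y)/g_d(y)=\sqrt{y/\lambda}\,A_d(\sqrt{\lambda y}).
$$

We use three classical facts, valid for $d\ge1$ and $z>0$ (see Amos, 1974):

$$
A_1=\tanh,\qquad A_d'(z)=1-A_d(z)^2-(d-1)A_d(z)/z,\qquad A_{d+2}\le A_d .
$$

The last of these and (6) give

$$
y=h_d(d+\lambda h_{d+2})\le h_d(d+\lambda h_d),\qquad\text{and hence}\qquad\sqrt{\lambda y}\le d/2+\lambda h_d.\tag{7}
$$

The same relations hold for $f_d$, with $a$ in place of $\lambda$.

Finally, put $J_{ij}\equiv\int_0^\infty f_{1+2i}(Cy)\,g_{\nu+2j}(y)\,dy$. By (6),

$$
\begin{gathered}
\partial_ap=J_{10},\qquad\partial_\lambda p=-CJ_{01},\\
-C\partial_Cp=\int_0^\infty Cy\,f_1(Cy)g_\nu(y)\,dy=J_{10}+aJ_{20}=C(\nu J_{01}+\lambda J_{02}).
\end{gathered}\tag{8}
$$

**Lemma A.1.** *If $\nu\ge2$ and $C\lambda\ge a$, then (i) $J_{01}\ge J_{02}$ and (ii) $a\partial_ap+C\partial_Cp\le0$.*

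*Proof.* Suppose $F$ and $K$ are positive, $F(Cy)K(y)$ vanishes at $0$ and $\infty$, and

$$
-2F'(x)/F(x)\ge1-\sqrt{a/x},\qquad 2K'(y)/K(y)\ge\sqrt{\lambda/y}-1.\tag{9}
$$

Let $I=-\int F'(Cy)K(y)\,dy$. Integration by parts gives $\int F(Cy)K'(y)\,dy=CI$. Therefore

$$
2(1+C)I\ge\int F(Cy)K(y)\Big(\sqrt{\lambda/y}-\sqrt{a/(Cy)}\Big)dy\ge0 .
$$

The function $\sqrt x f_1(x)$ is proportional to $e^{-x/2}\cosh\sqrt{ax}$. Hence both it and $f_1$ satisfy the first inequality in (9).

For (i), take $F=f_1$ and $K=g_{\nu+4}$. Then $2K'/K=(\nu+2+\lambda h_{\nu+4})/y-1$, so (7) gives the second inequality in (9). Here $2CI=J_{01}-J_{02}$.

For (ii), take $F(x)=\sqrt x f_1(x)$ and $K(y)=\sqrt y\,g_\nu(y)$. Then $2K'/K=(\nu-1+\lambda h_\nu)/y-1$, and (7) applies because $\nu-1\ge\nu/2$. By (6), $xf_1(x)-af_3(x)=-2\sqrt xF'(x)$. So (8) gives $-a\partial_ap-C\partial_Cp=2\sqrt C\,I\ge0$. ∎

**Lemma A.2.** *Let $\nu\ge2$, $w=C\nu$ and $\beta=\lambda/(\nu a)$. If $\beta\ge\max\{1,\ 1+1/w-1/w_1\}$, then $a\partial_ap+\lambda\partial_\lambda p\le0$.*

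*Proof.* Put $H(z)=\sqrt{\beta w}\,A_\nu(\nu z\sqrt{\beta/w})$. By (8) and the formula for $h_d$,

$$
a\partial_ap+\lambda\partial_\lambda p=\int_0^\infty z\,[\tanh z-H(z)]\,f_1(Cy)g_\nu(y)\,dy,\qquad z=\sqrt{aCy}.\tag{10}
$$

It suffices to show that $H\ge\tanh$. The differential equation for $A_\nu$ becomes

$$
H'+\nu H^2/w+(\nu-1)H/z=\nu\beta .
$$

Let $h=\tanh z$. Then $z=\sum_{j\ge0}h^{2j+1}/(2j+1)\ge h/(1-h^2/3)$. Since $h'=1-h^2$,

$$
h'+\frac{\nu h^2}w+\frac{(\nu-1)h}z\le\nu\Big[1+h^2\Big(\frac1w-\frac1{w_1}\Big)\Big]\le\nu\beta .
$$

Subtracting shows that

$$
(H-h)\,z^{\nu-1}\exp\Big\{\frac\nu w\int_0^z(H+h)\Big\}
$$

is nondecreasing in $z$. It vanishes at zero, so $H\ge h$. ∎

**Lemma A.3.** *Let $\nu\ge3$, $\tau=C(\nu-2)$ and $\ell=\lambda/\nu$. If $\tau\ge3$ and $\tau(1+\ell)\ge3(1+a)$, then $J_{20}\ge J_{10}$.*

*Proof.* Give $y$ the density $f_3(Cy)g_\nu(y)/J_{10}$. Put $U=f_5(Cy)/f_3(Cy)$ and $V=h_{\nu-2}(y)$. We must show that $\mathbb E[U]\ge1$.

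The derivative of $f_5(Cy)g_\nu(y)$ integrates to zero. This gives

$$
(1+C)\,\mathbb E[U]=C+\mathbb E[U/V].\tag{11}
$$

By (7), $V(\nu-2+\lambda h_\nu)=y\le h_\nu(\nu+\lambda h_\nu)$, so $h_\nu\ge V(\nu-2)/\nu$. Substitute this back, and apply (7) to $f_3$, to obtain

$$
\tau V(1+\ell V)\le Cy\le U(3+aU).\tag{12}
$$

If $\tau\ell\ge a$, then (12) gives $V(3+aV)\le U(3+aU)$. Hence $U\ge V$, and (11) proves the claim.

If $\tau\ell<a$, then $\tau\ge3+a$, and (12) gives $U/V\ge\tau/(3+aU)$. Were $\mathbb E[U]<1$, Jensen's inequality would give $\mathbb E[U/V]\ge\tau/(3+a)\ge1$. This contradicts (11). ∎

The last lemma conditions on magnitudes and averages over signs, as in Efron (1969).

**Lemma A.4.** *Fix $\eta\in\mathbb R^m$ and a set $\mathcal B$ of at most $r$ indices, where $r\ge2$. Obtain $\tilde\eta$ by multiplying the entries outside $\mathcal B$ by independent uniform signs. Then $\mathbb E[e^{\theta R(\tilde\eta)}]\le e^{\theta r}$.*

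*Proof.* We may assume $\sum_j\eta_j^2=1$. Let $h=\sum_{j\notin\mathcal B}\eta_j^2$ and $b=\sum_{j\in\mathcal B}\eta_j$, so that $b^2\le r(1-h)$. For a standard normal $Z$ we have $e^{\theta x^2}=\mathbb E[e^{\sqrt{2\theta}xZ}]$. Together with $\cosh x\le e^{x^2/2}$, this gives

$$
\mathbb E[e^{\theta R(\tilde\eta)}]\le\mathbb E\big[e^{\sqrt{2\theta}bZ+\theta hZ^2}\big]=(1-2\theta h)^{-1/2}\exp\Big\{\frac{\theta b^2}{1-2\theta h}\Big\}.
$$

Since $-\log(1-x)\le x/(1-x)$, the logarithm of the right side is at most

$$
\frac{\theta\,[h+r(1-h)]}{1-2\theta h}=\theta r.\qquad∎
$$

## Appendix B. Proofs of the main results

### B.1 Proof of Theorem 4.1

(i) If $\mu=0$, the claim follows from $\partial_\lambda p\le0$. Otherwise let $x=\kappa\lambda/\mu^2=C\lambda/a$. The bound is trivial if $x\le1$, so suppose $x>1$ and put $w=\min\{\kappa\nu/v,\phi(x)\}>0$.

Increase $v$ to $\kappa\nu/w$. This leaves $x$ unchanged, and $v\partial_vp=-a\partial_ap-C\partial_Cp\ge0$ by Lemma A.1(ii). So the probability does not fall.

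Now $C\nu=w$ and $\beta=x/w$. The inequality $w\le\phi(x)$ is exactly the hypothesis of Lemma A.2. Shrinking $(a,\lambda)$ proportionally to zero keeps $\beta$ fixed, so again the probability does not fall. Its limit is $p(0,0,w/\nu)=G(w)$.

(ii) Fix $w$. The probability equals

$$
q(a,\ell)\equiv p(a,\nu\ell,C),\qquad C=\frac{w(1+a)}{\nu(1+\ell)} .
$$

By (8),

$$
\partial_aq=\frac{a\,(J_{10}-J_{20})}{1+a},\qquad\partial_\ell q=\frac{C\lambda\,(J_{02}-J_{01})}{1+\ell}.
$$

If $a\ge\ell$, then $w\ge w_2$ gives $\tau\ge3(1+a)/(1+\ell)\ge3$. So $\partial_aq\le0$ by Lemma A.3. If $\ell\ge a$, then $C\lambda\ge wa\ge a$. So $\partial_\ell q\le0$ by Lemma A.1(i).

Lower the larger of $a$ and $\ell$ until they are equal, and then move down the diagonal, where both inequalities hold. The function $q$ does not fall along this path. Hence $q(a,\ell)\le q(0,0)=G(w)$.

For sharpness, a gamma integral gives $J_{20}/J_{10}=C(\nu+1)/[3(1+C)]$ at $a=\ell=0$. This is less than one if $w<w_2$. In that case $\partial_aq(a,0)>0$ for small $a>0$. ∎

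### B.2 Proof of Theorem 4.2

(i) If $R\le r^\star$, then $\omega(R)\ge t^2\ge w_1$, so the right side of (3) is $\alpha$. The function $x\mapsto\mathbb P[\chi_1^2>x]$ is convex, so Jensen's inequality shows that $t$ is at least the corresponding normal quantile. Thus $\alpha\le0.083$ implies $t^2\ge3>w_1$.

(ii) Here $C=t^2/\nu$ and $\lambda/(\nu a)=\omega(r)/t^2<1$. At $a=\lambda=0$, (8) gives $J_{10}=C\nu J_{01}>0$. Hence, as $b\to0$,

$$
p=\alpha+J_{10}\,(a-\lambda/\nu)+o(a)>\alpha .
$$

(iii) Take $\sigma_{m+1}=\rho\sigma$ and $R(\eta)=r^\star$. Then $w=t^2$ and $\beta=1$ in (10). The Bessel series gives

$$
\tanh z-H(z)=\tfrac13(w_1/t^2-1)z^3+O(z^5),
$$

and the remainder bound holds for all $z>0$ because both functions are bounded. So (10) is positive for small $a$, and $p$ rises above $\alpha$ as $\eta$ is scaled up from zero.

(iv) After dividing $\psi_{m+1}$ by $\rho$, the clean model is a normal linear model. In it, $|T_m|>c$ is the two-sided $t$-test of one coefficient, which is uniformly most powerful unbiased. The statistic $(\psi_{m+1},\overline\psi_m,S_m)$ is complete and sufficient (Lehmann and Romano, 2005, Chapters 4 and 5).

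Suppose a level-$\alpha$ test $\Psi$ has at least the power of the $t$-test at every clean alternative. Then $\Psi$ is unbiased in the clean model, so the two power functions coincide. By completeness, the conditional expectation of $\Psi$ given the sufficient statistic is $\mathbf 1\{|T_m|>c\}$. Since $0\le\Psi\le1$, the test equals this indicator Lebesgue-almost everywhere. By (ii) it does not have level $\alpha$ when $r>r^\star$. ∎

### B.3 Proof of Theorem 4.3

(i) Let $M(u)$ be the right side of (4). With the notation of (2), put

$$
L_0=m(\rho^2+1),\qquad\epsilon=\frac L{L+L_0},\qquad u_\epsilon=r^\star+\epsilon(R-r^\star).
$$

We will show that

$$
\mathbb P_0[|T_m|>c\mid\eta]\le\alpha+\epsilon M(R).\tag{13}
$$

This suffices. Random sign changes outside $\mathcal B$ preserve both $\epsilon$ and the law of $\eta$, and by Lemma A.4 the average of $M(R)$ over these signs is at most zero.

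*Case 1: $u_\epsilon\le u_0$.* We have $\nu=L_0(m-r^\star)/m$ and $\rho^2+1/m=L_0r^\star/m^2$. So (2) gives

$$
\frac{\mathbb E[W\mid\eta]}{\mathbb E[Y^2\mid\eta]}\ge\frac{mc^2}\nu\cdot\frac{L_0(m-r^\star)+L(m-R)}{L_0r^\star+LR}=\omega(u_\epsilon)\ge w_2 .
$$

By Theorem 4.1(ii), the left side of (13) is at most $G(\omega(u_\epsilon))$.

The density $-G'(w)$ is proportional to $w^{-1/2}(\nu+w)^{-m/2}$. For $w\ge w_2$,

$$
-\frac d{dw}\log(-G'(w))=\frac1{2w}+\frac m{2(\nu+w)}\le\frac2{w_2}\le\frac\gamma{t^2}.
$$

Thus $-G'(w)e^{\gamma w/t^2}$ is nondecreasing on $[w_2,\infty)$. Integrating from $t^2$ in either direction gives

$$
G(w)\le\alpha+\frac s\gamma\Big(e^{\gamma(1-w/t^2)}-1\Big)\qquad(w\ge w_2).
$$

Since $\omega$ is convex and $\omega'(r^\star)=-t^2/D$,

$$
1-\omega(u)/t^2\le(u-r^\star)/D.\tag{14}
$$

At $w=\omega(u_\epsilon)$ the exponent above is therefore at most $\epsilon\theta(R-r^\star)\le\epsilon\theta(R-r)$. The inequality $e^{\epsilon x}-1\le\epsilon(e^x-1)$ now gives (13).

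*Case 2: $u_\epsilon>u_0$.* Because $t^2>w_2$, we have $u_0>r^\star$. Hence $R>u_0$ and $\epsilon>(u_0-r^\star)/(R-r^\star)$. By (3) and (4),

$$
\mathbb P_0[|T_m|>c\mid\eta]-\alpha\le G\big(\phi(\omega(R))\big)-\alpha\le\frac{u_0-r^\star}{R-r^\star}M(R)\le\epsilon M(R).
$$

(ii) Put $A=\log(1/\alpha)>2.99$. Then (5) says that $\gamma\ge4A$. Since $D\le m/4$, we get $m\ge32A$, so $\nu\ge95$ and $w_2<3.07$. Comparison with the normal quantile gives $t^2>3.84>w_2$.

From $\mathbb P[\chi_1^2>x]\le e^{-x/2}$ we get $\alpha\le(1+t^2/\nu)^{-\nu/2}$. Hence $t^2\le\nu(e^{2A/\nu}-1)\le4A$, and so $2t^2/w_2\le\gamma$.

It remains to prove (4). Write $X=(u-r^\star)/D$ and $X_0=(u_0-r^\star)/D$. By (14), $X_0\ge1-w_2/t^2\ge0.2$. If $f$ is the Student density, then

$$
\frac\alpha2\le\int_t^\infty\frac xtf(x)\,dx=\frac{\nu+t^2}{(\nu-1)t^2}\,s .
$$

This gives $s\ge1.8\alpha$, and therefore $sX_0\ge0.36\alpha$.

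The density $-G'$ is log-convex, so its tail integral $G$ is log-convex too. Since $G$ decreases and $\phi$ is concave, $\log G(\phi(x))$ is convex on $[1,t^2]$, with endpoint values $0$ and $-A$. Hence

$$
G(\phi(x))\le\alpha\exp\Big\{A\,\frac{t^2-x}{t^2-1}\Big\}\qquad(x\le t^2),
$$

the case $x<1$ being trivial. Now use (14), $A\le\gamma/4$ and $t^2/(t^2-1)<1.36$. With $z=\gamma X$, we obtain $G(\phi(\omega(u)))\le\alpha e^{0.34z}$.

Inequality (4) therefore follows from

$$
z(e^{0.34z}-1)\le0.36\,(e^z-1)\qquad(z\ge0).
$$

Comparing Taylor coefficients, the right side minus the left side is at least $z(0.36-0.16z+0.008z^3)$. This is nonnegative, because $0.18+0.18+0.008z^3\ge0.19z$ by the arithmetic–geometric mean inequality. ∎

### B.4 Proofs of Propositions 4.1 and 4.2 and Corollary 5.1

*Proposition 4.1.* For (i), let $\eta_j=b$ for $r$ controls, and let the other entries be $\pm b$ with independent uniform signs. With probability $2^{-(m-r)}$ all entries equal $b$. On that event $|T_m|\to\infty$ as $b\to\infty$.

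For (ii), let $\eta_j=1$ for $r$ controls, let the other entries be independent standard normal, and send $\sigma$ to zero. In the limit the test rejects whenever all these normal entries lie in $(1,1+1/c)$. As $\alpha\to0$, this event has probability of order $c^{-(m-r)}$, whereas $\alpha$ has order $c^{-(m-1)}$. ∎

*Proposition 4.2.* Let $U$ be $\psi_{m+1}$ minus the mean of the valid controls, and let $Q$ be their centered sum of squares. Let $d$ be the mean of the valid controls minus the mean of the invalid ones. With $\kappa=x^2/(m-1)$,

$$
(\psi_{m+1}-\overline\psi_m)^2-x^2S_m^2\le\Big(U+\frac rmd\Big)^2-\kappa\Big(Q+\frac{m_0r}md^2\Big),
$$

with equality when the invalid controls coincide. The right side is a concave quadratic in $d$, with maximum

$$
\frac{\kappa U^2}{\kappa-r/(mm_0)}-\kappa Q .
$$

This is positive exactly when the test based on the valid controls rejects at $x'$. The maximizing $d$ is a linear function of $U$, so the bound is attained. Taking the supremum over the variances completes the proof. ∎

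*Corollary 5.1.* Apply Theorem 4.2(i) with $\rho^2=\max\{\sigma_{m+1}^2/\sigma^2,\ (r-1)/(m-r)\}$. With probability at least $1-\alpha$ the test does not reject, which means $\widehat\rho\le\rho$. Finally, $\widehat\rho^{\,2}\le(r-1)/(m-r)$ is equivalent to $\widehat r\le r$. ∎
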